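# Near-Linear Cost Matrix Compression for Optimal Transport: The Optimal Distortion Is Five

Claude

*Autonomous unpublished manuscript*

## Abstract

The cost matrix of an optimal transport (OT) problem over an arbitrary metric is usually compressed by approximating every one of its entries. Constant distortion then requires $n^{1+\Omega(1)}$ space. For example, a recent scheme based on Thorup–Zwick sampling uses $O(n^{4/3})$ space for distortion 5.

We show that transport escapes this barrier. One scan of the matrix, in any order, selects $\widetilde O(n/\varepsilon)$ entries that determine a transport plan of cost at most $5\,\mathrm{OPT}+\varepsilon$. More generally, $\widetilde O(n(\kappa/\varepsilon)^{1/k})$ entries give distortion $4k+1$ and additive error $\varepsilon$ simultaneously for all distributions whose point masses are at most $\kappa/n$. For any one pair of distributions, two scans and near-linear space give a $(5+\varepsilon)$-approximation with no additive error.

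We prove matching lower bounds for arbitrary data structures that serve all such distributions. Every distortion below 5 requires $n^{1+\Omega(1/\log\log n)}$ bits, already for $\kappa=2$ and constant $\varepsilon$. Every distortion below $4k+5$ requires $\Omega(n(\kappa/\varepsilon)^{1/k})$ bits, for $\kappa/\varepsilon$ up to $n^{\Theta(1/\log\log n)}$. The latter bound is unconditional for $k=1,2,3,5$ and follows from the Erdős girth conjecture for other $k$.

## 1 Introduction

Let $A$ and $B$ be sets of $n$ points in a metric space $(X,d)$, and let $\mu$ and $\nu$ be probability distributions on $A$ and $B$. Their optimal transport cost, or 1-Wasserstein distance, is

$$\mathrm{OT}_d(\mu,\nu)=\min_{\pi\in\Pi(\mu,\nu)}\sum_{a,b}\pi(a,b)\,d(a,b),$$

where $\Pi(\mu,\nu)$ is the set of couplings. We abbreviate it to OPT. Whenever additive error is involved, the diameter is at most 1. The notation $\widetilde O$ hides factors polylogarithmic in $n$ and $1/\varepsilon$.

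Dense solvers, such as Sinkhorn [2] and parallel push-relabel [3], work with all $n^2$ costs. A recent paper [1] compresses these costs first. It keeps distances to nearby points and routes other pairs through sampled landmarks, following Thorup and Zwick [4]. In at most two scans it obtains distortion $2k-1$ with $O(kn^{1+1/k})$ space, and it then solves the compressed problem to additive error $\varepsilon$. This raises the question of how much space a given distortion really requires.

Spanners [5, 6], tree embeddings [7], and the recent OT algorithms of [8, 9] also proceed by approximating individual distances. In general metrics, dense graphs of large girth limit that approach: constant distortion needs $n^{1+\Omega(1)}$ space, and $\widetilde O(n)$ space forces distortion $\Omega(\log n/\log\log n)$. Spanners with slack [10] avoid this bound by giving up on the $\varepsilon n$ nearest neighbors of each point, but an optimal plan may use only such pairs.

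A different approach is to read the matrix many times. In near-linear space, $\varepsilon^{-O(1)}\operatorname{polylog} n$ scans give a relative $(1+\varepsilon)$-approximation [11], and $\widetilde O(1/\varepsilon)$ scans give additive error $\varepsilon$ [12]. These algorithms solve one instance and return to the matrix when the distributions change.

We make four contributions, which together determine the space–distortion tradeoff for transport between spread-out distributions.

**Contribution 1: Compression of the Dual Constraints.** Let $G=(V,E,d)$ be a simple undirected graph with nonnegative edge lengths, and let $H$ be a subgraph on the same vertices. A function $f:V\to\mathbb R$ is *$H$-feasible* if $|f(u)-f(v)|\le d(u,v)$ on every edge of $H$. An edge $uv\in E$ is *$\alpha$-violated* by $f$ if $|f(u)-f(v)|>\alpha\,d(u,v)$. The subgraph $H$ is an $\alpha$-spanner exactly when no $H$-feasible function has an $\alpha$-violated edge. Allowing each function a few violated edges removes the girth barrier.

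**Theorem 1 (Compression).** *Let $G$ have $N\ge2$ vertices, and let $\lambda\ge2$ be an integer. In $\widetilde O(N+|E|)$ time one can construct a random subgraph $H$, with $O(\lambda N\log^4N)$ edges in expectation, such that the following holds with probability at least $1-N^{-2}$.*

*For every integer $k\ge1$ and every $H$-feasible $f$, at most $N/\lambda^k$ edges of $G$ are $(4k+1)$-violated by $f$.*

*The guarantee for $k=1$ can be obtained in one scan of the edges, in arbitrary order, using $O(\lambda N\log^4N)$ words.*

**Contribution 2: Constant Distortion in Near-Linear Space.** Regard a set $H$ of matrix entries as a weighted bipartite graph, with shortest-path distance $d_H$. Its *proxy cost* is $d'=\min\{d_H,1\}$.

**Theorem 2 (OT under Compressed Costs).** *Fix a distribution $\omega$ on $A$, an integer $k\ge1$, and parameters $\kappa\ge1$ and $0<\varepsilon<1$. In $\widetilde O(n^2)$ time one can select a set $H$ of $O(n(\kappa/\varepsilon)^{1/k}\log^4n)$ entries in expectation such that, with high probability,*

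$$\mathrm{OT}_d(\mu,\nu)\le \mathrm{OT}_{d'}(\mu,\nu)\le(4k+1)\,\mathrm{OT}_d(\mu,\nu)+\varepsilon$$

*simultaneously for all distributions $\mu\le\kappa\omega$ on $A$ and all distributions $\nu$ on $B$. For $k=1$, one scan in arbitrary order and $\widetilde O(n\kappa/\varepsilon)$ space suffice. Given only $H,\mu,\nu$, a plan of $d$-cost at most $\mathrm{OT}_{d'}(\mu,\nu)+\varepsilon$ can be computed in $\widetilde O((n+|H|)/\varepsilon^2)$ time.*

If the distributions are given, as in [1], take $\omega=\mu$ and $\kappa=1$. No assumption on them is then needed, and the number of entries stored for distortion 5 drops from $O(n^{4/3})$ to $\widetilde O(n/\varepsilon)$.

If they are not yet known, take $\omega$ uniform. One representation then serves all *$\kappa$-diffuse* distributions, meaning those with point masses at most $\kappa/n$. Some such restriction is necessary, because transport between two point masses is a distance query.

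**Contribution 3: Relative Approximation in Two Scans.** For a given pair of distributions, a second scan removes the additive error.

**Theorem 3 (Two Scans).** *Fix $0<\varepsilon\le1$. For arbitrary given $\mu$ and $\nu$, two scans of the cost matrix in arbitrary order suffice to compute, with high probability, a plan of cost at most $(5+\varepsilon)\mathrm{OPT}$. The algorithm uses $\widetilde O(n)$ space and $\widetilde O(n^2)$ time. Here $\widetilde O$ also hides factors polylogarithmic in the ratio $\Phi$ of the largest to the smallest positive entry.*

To our knowledge, no constant relative approximation was known with $\widetilde O(n)$ space and a constant number of scans.

**Contribution 4: Optimality.** An *$(\alpha,\varepsilon,\kappa)$-representation of size $s$* encodes any metric of diameter at most 1 on $A\cup B$ in $s$ bits. From these bits, given any $\kappa$-diffuse $\mu$ and $\nu$, a decoder returns a number in $[\mathrm{OPT},\alpha\,\mathrm{OPT}+\varepsilon]$. Running time is unrestricted. Randomization is allowed, provided that with probability at least $1/2$ all answers are correct.

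The *girth conjecture for $k$* asserts that there are bipartite graphs with $K$ vertices per side, $\Omega(K^{1+1/k})$ edges, and no cycle of length at most $2k$, for all large $K$. It is a theorem for $k=1,2,3,5$ (see [4, 13]).

**Theorem 4 (Lower Bounds).**

*(a) For every $1\le\alpha<5$ there is an $\varepsilon>0$ such that every $(\alpha,\varepsilon,2)$-representation has size $n^{1+\Omega(1/\log\log n)}$.*

*(b) Suppose that the girth conjecture holds for $k\ge1$, and let $1\le\alpha<4k+5$. There are constants $c,\varepsilon_0>0$ such that, whenever $\kappa\ge2$, $0<\varepsilon\le\varepsilon_0$ and $\kappa/\varepsilon\le n^{c/\log\log n}$, every $(\alpha,\varepsilon,\kappa)$-representation has size $\Omega(n(\kappa/\varepsilon)^{1/k})$. For every $\eta>0$, the bound $\Omega(n(\kappa/\varepsilon)^{1/k-\eta})$ holds in the larger range $\kappa/\varepsilon\le n^{c'}$, where $c'=c'(k,\alpha,\eta)>0$.*

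The table summarizes the tradeoff for $\kappa$-diffuse distributions in the range of Theorem 4, with $\rho=\kappa/\varepsilon$.

| Distortion | Space in [1] | Theorem 2 | Theorem 4 |
|---|---|---|---|
| $3$ | $n^{3/2}$ | – | $n^{1+\Omega(1/\log\log n)}$ |
| $5$ | $n^{4/3}$ | $\widetilde O(n\rho)$ | $\Omega(n\rho)$ |
| $9$ | $n^{6/5}$ | $\widetilde O(n\rho^{1/2})$ | $\Omega(n\rho^{1/2})$ |
| $4k+1$ | $n^{1+1/(2k+1)}$ | $\widetilde O(n\rho^{1/k})$ | $\Omega(n\rho^{1/k})$, under the girth conjecture |

Theorem 4 concerns representations that serve all diffuse distributions. We do not claim that 5 is optimal for one pair known in advance. The exact space needed at distortion 3 remains open. Our results are theoretical, and we have not optimized logarithmic factors.

**Techniques:** Suppose that an edge is roughly the $r$-th shortest at both endpoints. If we sample $\widetilde O(n/r)$ landmarks, each endpoint has a landmark no farther away than the other endpoint. A feasible dual function is therefore determined, at the scale of this edge, by only $\widetilde O(n/r)$ numbers. A union bound over these numbers shows that it suffices to keep such edges with probability $\widetilde O(1/r)$. Since there are $O(nr)$ of them, we keep $\widetilde O(n)$. The constant 5 counts the hops of a typical replacement route: to a landmark, to a stored edge, across it, to a second landmark, and to the destination.

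The sampling step is an $\varepsilon$-net argument in the style of Haussler and Welzl [14] and Clarkson [15]. Inverse-rank sampling appears in small-world models [16]. The closest result to Theorem 1 that we know is due to Holm et al. [17]: if every vertex keeps $\lambda\ge C\log N$ random edges, then $O(N/\lambda)$ edges in expectation join different components. The case $k=1$ of Theorem 1 is a metric counterpart of that statement. For larger $k$, we thin the landmarks using the clustering of Baswana and Sen [18].

For the lower bounds, we lift a graph of large girth along nearly orthogonal vectors. Such vectors were used by Fischer et al. [19] to construct Ruzsa–Szemerédi graphs, which Goel, Kapralov and Khanna [20] connected to matching sparsification. Our lift forces a replacement route to make a long detour at *both* ends of a missing edge, which matches the upper bound exactly.

## 2 Compressed Cost Representation

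We first prove Theorem 1 for $k=1$. The sampling lemma is stated for all $k$, and Appendix A supplies the remaining levels. We may assume $\lambda\le N$, since otherwise we can keep every edge.

Let $\ell=\lceil\log_2N\rceil$ and $\Lambda=40\lambda\ell^3$. Order the edges by length, breaking ties by vertex identifiers. The words *first* and *before* refer to this order. The *rank* of an edge at an endpoint is its position among the edges incident to that endpoint.

For $0\le j<\ell$, let $E_j$ contain the edges whose smaller rank lies in $[2^j,2^{j+1})$. These classes partition $E$. Each vertex has at most $2^j$ edges with rank in this interval, so $|E_j|\le N2^j$.

**Construction.** Give every edge $e$ an independent uniform label $x_e\in[0,1]$. For each $j$, put two kinds of edges in $H$.

1. *Landmark edges.* Choose a uniform subset $L_j\subseteq V$ of size $\min\{N,\lceil4\ell N/2^j\rceil\}$. Every vertex stores its first edge leading to $L_j$, if it has one.
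2. *Sampled edges.* Store each $e\in E_j$ with $x_e\le p_j$, where $p_j=\min\{1,\Lambda/2^j\}$.

**Size of the representation.** Each class contributes at most $N$ landmark edges and, in expectation, at most $N\Lambda$ sampled edges. The total is $O(\lambda N\log^4N)$.

**Clusterings.** A *$k$-clustering of class $j$* is a triple $(R,C,z)$ with $R\subseteq E_j$ and $C\subseteq V$. The map $z$ assigns a center $z(u)\in C$ to every vertex $u$ incident to $R$. We require

$$|C|\le\frac{5\ell N}{2^j\lambda^{k-1}},\qquad d_H(u,z(u))\le k\,d(e)\quad\text{for every }e\in R\text{ incident to }u. \tag{1}$$

**Lemma 1.** *With probability at least $1-N^{-3}$, the landmark edges give a 1-clustering $(E_j,L_j,z)$ of every class $j$.*

*Proof.* We have $|L_j|\le5\ell N/2^j$. Consider a vertex of degree at least $2^j$. The probability that none of its first $2^j$ neighbors lies in $L_j$ is zero if $L_j=V$. Otherwise it is at most

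$$(1-2^j/N)^{4\ell N/2^j}\le e^{-4\ell}\le N^{-5}.$$

Take a union bound over the at most $N\ell\le N^2$ choices of vertex and class.

If no failure occurs, every vertex $u$ incident to $E_j$ has a landmark edge of rank at most $2^j$ at $u$. Let $z(u)$ be its other endpoint. Every edge of $E_j$ at $u$ has rank at least $2^j$ there, and so is at least as long. □

**Lemma 2.** *Fix a $k$-clustering $(R,C,z)$ of class $j$, chosen independently of the labels. With probability at least $1-N^{-6}$, every $H$-feasible function has at most $\tau=N/(\ell\lambda^k)$ edges in $R$ that are $(4k+1)$-violated.*

*Proof.* If $R=\emptyset$ or $p_j=1$, then $R\subseteq H$ and there is nothing to prove. Otherwise $|C|\ge1$. For $y\in\mathbb R^C$, define

$$\mathrm{Bad}(y)=\{uv\in R:\ |y(z(u))-y(z(v))|>(2k+1)\,d(u,v)\}.$$

Let $f$ be $H$-feasible and let $y=f|_C$. By (1), for $uv\in R$, the quantities $f(u)-f(v)$ and $y(z(u))-y(z(v))$ differ by at most $2k\,d(u,v)$. Consequently:

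- every $(4k+1)$-violated edge of $R$ belongs to $\mathrm{Bad}(y)$;
- no edge of $H$ belongs to $\mathrm{Bad}(y)$.

It therefore suffices to show that the sampled edges meet every set $\mathrm{Bad}(y)$ of size greater than $\tau$.

The set $\mathrm{Bad}(y)$ is determined by the membership of $y$ in at most $2|R|\le N^2-1$ open halfspaces of $\mathbb R^C$. Choose one representative of each membership pattern. Move each bounding hyperplane slightly into its halfspace, so that the representatives keep their patterns and lie on no hyperplane. They now occupy distinct cells of a hyperplane arrangement. Hence the number of distinct sets $\mathrm{Bad}(y)$ is at most

$$\sum_{i\le|C|}\binom{N^2-1}{i}\le N^{2|C|}.$$

This family of sets does not depend on the labels. A fixed set of size greater than $\tau$ contains no sampled edge with probability at most $e^{-p_j\tau}$. By (1),

$$p_j\tau=\frac{40\ell^2N}{2^j\lambda^{k-1}}\ge8\ell|C|.$$

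The total failure probability is at most $N^{2|C|}e^{-8\ell|C|}\le N^{-6}$. □

Apply Lemma 2 to the clusterings of Lemma 1 and sum over the $\ell$ classes. With probability at least $1-N^{-3}-N^{-5}$, every $H$-feasible function has at most $N/\lambda$ edges that are 5-violated.

**Construction Algorithm.** Ranks are not known during a scan, but we do not need to compute them. Choose the sets $L_j$ beforehand and draw $x_e$ when $e$ arrives. For every vertex $u$ and every $j$, maintain its first edge to $L_j$ among those seen so far. Also maintain, in a heap, its first $4\Lambda$ edges with label at most $p_j$. This takes $O(N\ell\Lambda)$ words and $\widetilde O(1)$ time per edge.

Among the first $2^{j+1}$ edges at $u$, the expected number with label at most $p_j$ is at most $2\Lambda$. By a Chernoff bound, this number exceeds $4\Lambda$ with probability at most $e^{-2\Lambda/3}\le N^{-10}$. Every edge of $E_j$ is among the first $2^{j+1}$ edges at one of its endpoints. Thus, except with probability $N^{-8}$, the retained graph contains all landmark edges and sampled edges.

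Additional edges only shrink the set of feasible functions. Since $N^{-3}+N^{-5}+N^{-8}\le N^{-2}$, this proves the one-scan statement of Theorem 1.

## 3 Additive Approximate Transport

We apply Theorem 1 to the complete bipartite graph between $A$ and $B$. A point belonging to both sets is represented by two vertices at distance zero. Only entries of the $A\times B$ cost matrix are read.

### 3.1 Duality and the Solver

For any finite pseudometric $\tilde d$ on the vertices, Kantorovich–Rubinstein duality gives

$$\mathrm{OT}_{\tilde d}(\mu,\nu)=\max_f\sum_{a,b}\pi(a,b)\bigl(f(a)-f(b)\bigr). \tag{2}$$

The maximum is over functions that are 1-Lipschitz for $\tilde d$. Here $\pi$ may be *any* coupling of $\mu$ and $\nu$, since the sum depends only on the marginals.

We use the following solver.

**Fact (Fox [21]).** *In a connected undirected graph with $m$ edges of positive length, a flow routing given demands at cost at most $1+\delta$ times the minimum can be computed deterministically in $O(\delta^{-2}m\log^{O(1)}m)$ time.*

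Edges of length zero are handled by contraction. The flow can be converted, in $\widetilde O(m)$ time, into a plan whose shortest-path cost is no larger. To do so, cancel flow cycles using dynamic trees [22]. Then process vertices in topological order, passing along lists of (source, amount) packets. With the lists stored in balanced trees, each edge and each destination requires $O(1)$ splits and concatenations.

### 3.2 Transport under the Compressed Costs

For a function $f$, let $U_k(f)$ be the set of points of $A$ incident to a $(4k+1)$-violated entry.

**Lemma 3.** *Given a distribution $\omega$ on $A$ and an integer $\lambda\ge2$, one can select a set $H$ of $O(\lambda n\log^4n)$ entries in expectation such that, with high probability,*

$$\omega(U_k(f))\le3/\lambda^k$$

*for every $k\ge1$ and every $H$-feasible $f$. The construction takes $\widetilde O(n^2)$ time. For $k=1$, one scan and $O(\lambda n\log^4n)$ words suffice.*

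*Proof.* Replace each $a\in A$ by $\lfloor n\omega(a)\rfloor+1$ copies, each with the same row of costs. The resulting bipartite graph has between $2n$ and $3n$ vertices, and a scan of the matrix simulates a scan of its edges. Apply Theorem 1, and let $H$ contain every entry of which some copy is retained.

An $H$-feasible function lifts to a feasible function on the copies. Each $a\in U_k(f)$ accounts for at least $n\omega(a)$ violated edges, one at each of its copies. Hence $n\,\omega(U_k(f))\le3n/\lambda^k$. □

**Proof of Theorem 2.** Apply Lemma 3 with $\lambda=\lceil(3\kappa/\varepsilon)^{1/k}\rceil$. The triangle inequality gives $d\le d'$, which proves the lower estimate.

For the upper estimate, let $\pi$ be optimal for $d$, and let $f$ attain (2) for $d'$. Then $f$ is $H$-feasible. If $a\notin U_k(f)$, then $f(a)-f(b)\le(4k+1)d(a,b)$ for all $b$. For the remaining pairs, $f(a)-f(b)\le1$. Therefore

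$$\mathrm{OT}_{d'}(\mu,\nu)\le(4k+1)\mathrm{OPT}+\mu(U_k(f))\le(4k+1)\mathrm{OPT}+\frac{3\kappa}{\lambda^k}\le(4k+1)\mathrm{OPT}+\varepsilon.$$

To compute a plan, add to $H$ a new vertex joined to every other vertex by an edge of length $1/2$. Shortest-path distances between the original vertices now equal $d'$. Run the solver with $\delta=\varepsilon$. Since $\mathrm{OT}_{d'}\le1$, the resulting plan has $d'$-cost, and hence $d$-cost, at most $\mathrm{OT}_{d'}(\mu,\nu)+\varepsilon$. □

To compare with Theorem 4, which counts bits, round every entry up to a multiple of $\varepsilon/(4k+1)$ before compressing. Theorem 1 does not use the triangle inequality, so the same proof applies with an additional error of $\varepsilon$. Each retained entry then takes $O(\log(kn/\varepsilon))$ bits.

Appendix B extends the guarantee to $p$-Wasserstein costs and gives a purely relative bound when the optimal cost is spread over many pairs.

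## 4 Relative Approximation in Two Scans

We now prove Theorem 3. The additive error above comes from the exceptional set $U_1(f)$. We make this set inexpensive by choosing $\omega$ according to the *cost* that each point contributes to a rough plan.

**First scan.** We build a standard streaming spanner [5, 6]. Let $\ell=\lceil\log_2(2n)\rceil$. Group entries into length classes $[2^i,2^{i+1})$, with a separate class for zero. Retain an entry unless it closes a cycle of at most $2\ell$ edges with retained entries of its own class.

Each class retains a graph of girth greater than $2\ell$, which has $O((2n)^{1+1/\ell})=O(n)$ edges. The union $H_0$ has $O(n\log(2\Phi))$ edges. Every rejected entry has a replacement path of fewer than $2\ell$ edges in its class. Hence the shortest-path distance $d_0$ of $H_0$ satisfies $d\le d_0\le4\ell d$ on $A\times B$.

Run the solver on $H_0$ with $\delta=1$. It returns a plan $\pi_0$ with

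$$C_0:=\sum_{a,b}\pi_0(a,b)\,d_0(a,b)\le8\ell\,\mathrm{OPT}.$$

If $C_0=0$, return $\pi_0$. Otherwise, using $n$ runs of Dijkstra's algorithm, compute the distribution

$$\omega(a)=\frac1{C_0}\sum_b\pi_0(a,b)\,d_0(a,b).$$

**Second scan.** Apply the one-scan version of Lemma 3 with this $\omega$ and $\lambda=\lceil288\ell/\varepsilon\rceil$. Let $H$ be the union of its output and $H_0$. Run the solver on $H$ with $\delta=\varepsilon/11$ and return the resulting plan.

**Approximation guarantee.** Let $f$ attain (2) for $d_H$, and write $U=U_1(f)$. By Lemma 3, $\omega(U)\le3/\lambda$. Following McShane's extension formula [23], define

$$g(x)=\min_{b\in B}\{f(b)+5d(x,b)\}.$$

This function is 5-Lipschitz for $d$. It satisfies $g\le f$ on $B$ and, by the definition of $U$, it satisfies $g\ge f$ on $A\setminus U$. For $a\notin U$ and any $b$, we thus have

$$f(a)-f(b)\le g(a)-g(b).$$

For $a\in U$, we have $f(a)-f(b)\le d_0(a,b)$ because $H_0\subseteq H$. We also have $g(a)-g(b)\ge-5d_0(a,b)$. Hence

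$$f(a)-f(b)\le g(a)-g(b)+6d_0(a,b).$$

Sum these inequalities against $\pi_0$, and apply (2) to $g/5$ under $d$. This gives

$$\mathrm{OT}_{d_H}(\mu,\nu)\le5\,\mathrm{OPT}+6\,\omega(U)C_0\le\Bigl(5+\frac{144\ell}{\lambda}\Bigr)\mathrm{OPT}\le(5+\varepsilon/2)\mathrm{OPT}.$$

The returned plan costs at most $(1+\varepsilon/11)(5+\varepsilon/2)\mathrm{OPT}\le(5+\varepsilon)\mathrm{OPT}$.

**Complexity.** The graph $H$ has $\widetilde O(n/\varepsilon)$ edges. The scans and shortest-path computations take $\widetilde O(n^2)$ time. The final solver takes $\widetilde O(n/\varepsilon^3)$ time, and hence at most that much space. This proves Theorem 3. □

## 5 Lower Bounds

Both parts of Theorem 4 follow from one construction. Fix $k\ge0$ and set $t=4k+5$. Let $F$ be a bipartite multigraph with $K$ vertices per side, $D\ge2$ edges, and no cycle of length at most $2k$. Two parallel edges count as a cycle of length 2, so they are permitted only when $k=0$.

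**Construction.** Set $m=\lceil16t^2\ln D\rceil$. Assign a vector $g_e\in\{-1,1\}^m$ to each edge $e$ of $F$ so that

$$|\langle g_e,g_{e'}\rangle|\le\frac m{2t}\qquad(e\ne e'). \tag{3}$$

Such vectors exist: by Hoeffding's inequality, random vectors fail with probability at most $D(D-1)e^{-m/(8t^2)}<1$.

Let $q\ge2$ be an integer with $n\ge2Kq^m$. Put

$$r=\Bigl\lfloor\frac n{2Kq^m}\Bigr\rfloor,\qquad\beta=(1-1/q)^m.$$

Create a point $(u,x,i)$ for every vertex $u$ of $F$, every $x\in[q]^m$, and every $i\in[r]$. Place it in $A$ if $u$ is a left vertex, and in $B$ otherwise. Complete both sets to size $n$ with a common set $P$ of isolated points. Note that $|P|\ge n/2$.

For an edge $e=uv$ of $F$, with $u$ on the left, define $\varphi_e(x)=\langle g_e,x\rangle$ modulo $2m$. We view its values on a circle of circumference $2m$, divided into four half-open arcs of length $m/2$. There are $(q-1)^m$ vectors $x\in[q]^m$ with $x+g_e\in[q]^m$. Some arc $I_e$ contains $\varphi_e(x)$ for at least a quarter of them.

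We can therefore choose a matching $M_e$ of exactly

$$h=\bigl\lceil r(q-1)^m/4\bigr\rceil\ge\frac{\beta n}{16K} \tag{4}$$

edges, each joining some $(u,x,i)$ with $\varphi_e(x)\in I_e$ to $(v,x+g_e,i)$. The matchings are edge-disjoint because the vectors $g_e$ are distinct. Let $M$ be their union.

**Lemma 4.** *Let $Z\subseteq M$. Suppose that $a$ is the left endpoint of an edge of $M_e\setminus Z$, and that $b$ is the right endpoint of a possibly different edge of $M_e\setminus Z$. Every path from $a$ to $b$ in $Z$ has at least $t$ edges.*

*Proof.* Evaluate $\varphi_e$ on the middle coordinate of each point. Left endpoints of $M_e$ have values in $I_e$, and right endpoints have values in $I_e+m$. These arcs are at circular distance at least $m/2$. By (3), an edge outside $M_e$ changes $\varphi_e$ by at most $m/(2t)$. Thus a path of fewer than $t$ edges that avoids $M_e$ cannot join a left endpoint of $M_e$ to a right endpoint of $M_e$.

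Suppose that $Z$ contains a simple path from $a$ to $b$ with fewer than $t$ edges. By the preceding observation, it uses an edge of $M_e$, and it enters the first such edge at a left endpoint $a'$. The edge of $M_e$ at $a$ is absent from $Z$, so $a'\ne a$.

Project the segment from $a$ to $a'$ onto $F$. We obtain a nonempty closed walk at $u$. Consecutive edges of this walk are distinct, because each $M_{e'}$ is a matching. The walk therefore contains a cycle, and has at least $2k+2$ edges.

By symmetry, the segment after the last edge of $M_e$ also has at least $2k+2$ edges. The path has at least $(2k+2)+1+(2k+2)=t$ edges, a contradiction. □

**Lemma 5.** *Let $\alpha<t$ and $\theta=2\varepsilon/(1-\alpha/t)$. If $\theta\le1$ and $\kappa\ge\max\{2,128\theta K/\beta\}$, then every $(\alpha,\varepsilon,\kappa)$-representation has size*

$$s\ge\frac{\beta nD}{100K}-1.$$

*Proof.* Each $Z\subseteq M$ defines a metric $d_Z=\min\{\operatorname{dist}_Z,t\}/t$, where $\operatorname{dist}_Z$ counts edges. By averaging, we can fix the randomness so that the representation answers all queries correctly on at least half of these $2^{Dh}$ metrics.

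Suppose that two of these correctly handled sets, $Z$ and $Z'$, have the same encoding. We claim that $Q=(Z\setminus Z')\cap M_e$ has fewer than $h/8$ edges, for every $e$.

Assume otherwise. Let $\mu_Q$ and $\nu_Q$ be uniform on the left and right endpoints of $Q$, and let $\sigma$ be uniform on $P$. Consider

$$\mu=(1-\theta)\sigma+\theta\mu_Q,\qquad\nu=(1-\theta)\sigma+\theta\nu_Q.$$

Their point masses are at most $\max\{2/n,8\theta/h\}\le\kappa/n$, by (4). Transport cost depends only on $\mu-\nu$, so their cost is $\theta$ times the cost between $\mu_Q$ and $\nu_Q$.

Under $d_Z$, transport along $Q$ shows that this cost is at most $\theta/t$. Under $d_{Z'}$, Lemma 4 shows that it equals $\theta$. A common valid answer would imply $\theta\le\alpha\theta/t+\varepsilon$. This contradicts $\theta(1-\alpha/t)=2\varepsilon$ and proves the claim.

Exchange $Z$ and $Z'$, and sum over $e$, to obtain $|Z\triangle Z'|<Dh/4$. A Hamming ball of radius $Dh/4$ in $\{0,1\}^{Dh}$ has at most $2^{0.82Dh}$ elements. Hence $2^{Dh-1}\le2^s\,2^{0.82Dh}$, so $s\ge0.18Dh-1$. Now apply (4). □

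**Proof of Theorem 4(a).** Take $k=0$ and $K=1$, and let $F$ consist of $D=\lfloor n^{c/\ln\ln n}\rfloor$ parallel edges. Choose $q=m$, so that $\beta\ge1/4$. For a sufficiently small absolute constant $c$ and large $n$, we have $2m^m\le n$.

Set $\varepsilon=(1-\alpha/5)/512$. Then $\theta=1/256$, and Lemma 5 applies with $\kappa=2$. It gives $s=\Omega(nD)$. □

**Proof of Theorem 4(b).** Write $\rho=\kappa/\varepsilon$. Choose $\varepsilon_0$ small enough that $\theta\le1$ and $\rho$ exceeds a large constant. Let $F$ be a graph supplied by the girth conjecture, with $\Omega(K^{1+1/k})\le D\le K^2$. Then $m\le33t^2\ln K$.

For the first bound, take $K=\lfloor\kappa/(512\theta)\rfloor=\Theta(\rho)$ and $q=m$. Then $\beta\ge1/4$, so the condition on $\kappa$ in Lemma 5 holds. Moreover, $2Kq^m=\rho^{O(\log\log\rho)}\le n$ when $\rho\le n^{c/\log\log n}$ and $c$ is small. The lemma gives $s=\Omega(n\rho^{1/k})$.

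For the second bound, we may assume $\eta<1/k$. We may also assume that $\rho$ is large in terms of $\eta$, since otherwise the first bound applies. Set $\xi=\eta/2$ and take

$$q=\lceil66t^2/\xi\rceil,\qquad K=\bigl\lfloor(\kappa/(128\theta))^{1/(1+\xi)}\bigr\rfloor.$$

Now $\beta\ge e^{-2m/q}\ge K^{-\xi}$, so $128\theta K/\beta\le\kappa$. Since $q$ is constant, $2Kq^m=\rho^{O(1)}\le n$ when $\rho\le n^{c'}$ and $c'$ is small. Lemma 5 gives $s=\Omega(nK^{1/k-\xi})=\Omega(n\rho^{1/k-\eta})$. □

## References

[1] Anonymous. Breaking the quadratic space barrier for optimal transport via cost matrix compression. Submission to ICLR 2027.

[2] M. Cuturi. Sinkhorn distances: Lightspeed computation of optimal transport. *NeurIPS*, 2013.

[3] N. Lahn, S. Raghvendra, and K. Zhang. A combinatorial algorithm for approximating the optimal transport in the parallel and MPC settings. *NeurIPS*, 2023.

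[4] M. Thorup and U. Zwick. Approximate distance oracles. *Journal of the ACM*, 52(1), 2005.

[5] I. Althöfer, G. Das, D. Dobkin, D. Joseph, and J. Soares. On sparse spanners of weighted graphs. *Discrete & Computational Geometry*, 9, 1993.

[6] J. Feigenbaum, S. Kannan, A. McGregor, S. Suri, and J. Zhang. On graph problems in a semi-streaming model. *Theoretical Computer Science*, 348, 2005.

[7] J. Fakcharoenphol, S. Rao, and K. Talwar. A tight bound on approximating arbitrary metrics by tree metrics. *Journal of Computer and System Sciences*, 69(3), 2004.

[8] P. Agarwal, O. Chubet, S. Raghvendra, and K. Yao. A scalable constant-factor approximation algorithm for $W_p$ optimal transport. *ICLR*, 2026.

[9] A. Andoni, M. Paez, K. Singal, and T. Zhang. Fast geometric spanners via approximate nearest neighbor search. arXiv:2609.26934, 2026.

[10] T.-H. H. Chan, M. Dinitz, and A. Gupta. Spanners with slack. *ESA*, 2006.

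[11] R. Becker, A. Karrenbauer, S. Krinninger, and C. Lenzen. Near-optimal approximate shortest paths and transshipment in distributed and streaming models. *DISC*, 2017. arXiv:1607.05127.

[12] S. Assadi, A. Jambulapati, Y. Jin, A. Sidford, and K. Tian. Semi-streaming bipartite matching in fewer passes and optimal space. *SODA*, 2022.

[13] R. Wenger. Extremal graphs with no $C^4$'s, $C^6$'s, or $C^{10}$'s. *Journal of Combinatorial Theory, Series B*, 52(1), 1991.

[14] D. Haussler and E. Welzl. $\varepsilon$-nets and simplex range queries. *Discrete & Computational Geometry*, 2, 1987.

[15] K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM*, 42(2), 1995.

[16] D. Liben-Nowell, J. Novak, R. Kumar, P. Raghavan, and A. Tomkins. Geographic routing in social networks. *PNAS*, 102(33), 2005.

[17] J. Holm, V. King, M. Thorup, O. Zamir, and U. Zwick. Random $k$-out subgraph leaves only $O(n/k)$ inter-component edges. *FOCS*, 2019.

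[18] S. Baswana and S. Sen. A simple and linear time randomized algorithm for computing sparse spanners in weighted graphs. *Random Structures & Algorithms*, 30(4), 2007.

[19] E. Fischer, E. Lehman, I. Newman, S. Raskhodnikova, R. Rubinfeld, and A. Samorodnitsky. Monotonicity testing over general poset domains. *STOC*, 2002.

[20] A. Goel, M. Kapralov, and S. Khanna. On the communication and streaming complexity of maximum bipartite matching. *SODA*, 2012.

[21] E. Fox. A simple deterministic near-linear time approximation scheme for transshipment with arbitrary positive edge costs. arXiv:2307.07440, 2023.

[22] D. D. Sleator and R. E. Tarjan. A data structure for dynamic trees. *Journal of Computer and System Sciences*, 26(3), 1983.

[23] E. J. McShane. Extension of range of functions. *Bulletin of the AMS*, 40, 1934.

## A The $k$-Level Construction

We complete the proof of Theorem 1. Start with the graph of Section 2, and suppose that the event of Lemma 1 holds. If it does not, add no further edges. In each class $j$, we run a Baswana–Sen clustering [18] whose initial centers are the landmarks $L_j$. This process does not look at the labels $x_e$.

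**Construction.** Let $(R_1,C_1,z_1)$ be the clustering of Lemma 1. While $R_k\ne\emptyset$, choose a uniform subset $C_{k+1}\subseteq C_k$ of size $\lfloor|C_k|/\lambda\rfloor$. Every vertex $u$ then examines its edges $uv\in R_k$ in order.

1. If $z_k(v)\in C_{k+1}$, it adds $uv$ to $H$, sets $z_{k+1}(u)=z_k(v)$, and stops.
2. Otherwise, it *retires* $uv$ and continues. It also adds $uv$ to $H$ if this is the first time in this round that it has encountered the center $z_k(v)$.

Let $R_{k+1}$ contain the edges of $R_k$ retired by neither endpoint. A round with $C_{k+1}=\emptyset$ retires all edges. Since $|C_{k+1}|\le N/2^k$, there are at most $\ell+1$ rounds. Set $R_k=C_k=\emptyset$ thereafter.

**Lemma 6.** *For every $k\ge1$, the triple $(R_k,C_k,z_k)$ is a $k$-clustering. Every edge $uv\in E_j\setminus R_k$ satisfies $d_H(u,v)\le(2k-1)d(u,v)$.*

*Proof.* We use induction on $k$. The base case is Lemma 1, and the bound on $|C_k|$ is immediate.

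Let $e\in R_{k+1}$ be incident to $u$. Since $u$ did not retire $e$, it stopped at an edge $uv\in R_k$ no later than $e$. By (1) at $v$,

$$d_H(u,z_{k+1}(u))\le d(u,v)+k\,d(u,v)\le(k+1)d(e).$$

Now suppose that $u$ retires $uv$ in round $k$. It has stored an edge $uv'\in R_k$, no later than $uv$, with $z_k(v')=z_k(v)$. Routing through this common center gives

$$d_H(u,v)\le d(u,v')+k\,d(u,v')+k\,d(u,v)\le(2k+1)d(u,v).$$

Edges retired earlier satisfy this bound by induction. □

**Size.** Fix a vertex and a round, and condition on the earlier rounds. List the centers of its neighbors in $R_k$ in order of first appearance, and extend this list to an ordering of $C_k$. The number of edges it stores is at most the position of the first member of $C_{k+1}$, taken to be $|C_k|+1$ if there is none. This position has expectation

$$\frac{|C_k|+1}{\lfloor|C_k|/\lambda\rfloor+1}\le\lambda.$$

Over all vertices, rounds and classes, we add $O(\lambda N\ell^2)$ edges in expectation. After sorting, a round in class $j$ takes $\widetilde O(N+|E_j|)$ time.

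**Guarantee.** Condition on all the clusterings, and apply Lemma 2 to the at most $\ell(\ell+1)\le N^2$ nonempty ones. Including Lemma 1, the failure probability is at most $N^{-3}+N^{-4}\le N^{-2}$.

Suppose that no failure occurs. Fix $k$ and an $H$-feasible $f$. By Lemma 6, no edge of $E_j\setminus R_k$ is $(4k+1)$-violated. By Lemma 2, at most $N/(\ell\lambda^k)$ edges of $R_k$ are. Summing over the $\ell$ classes proves Theorem 1. □

## B Further Guarantees

The first consequence is purely relative and needs no advance knowledge of the distributions.

**Corollary 1.** *Let $H$ satisfy Theorem 1 for the complete bipartite graph on $A$ and $B$. Suppose that $\mu$ and $\nu$ have an optimal plan $\pi$ with $\pi(a,b)d(a,b)\le\kappa\,\mathrm{OPT}/n$ for all pairs, where $\kappa\ge1$. Then*

$$\mathrm{OT}_{d_H}(\mu,\nu)\le\Bigl(5+4\sum_{k\ge1}\min\{1,2\kappa/\lambda^k\}\Bigr)\mathrm{OPT}.$$

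*The factor is at most $5+8\kappa/(\lambda-1)$. Even for $\lambda=2$, it is $O(1+\log\kappa)$.*

*Proof.* When $\lambda^k>2n$, no feasible function has a $(4k+1)$-violated edge. In particular, $H$ is connected. Let $f$ attain (2) for $d_H$. Every pair satisfies

$$f(a)-f(b)\le d(a,b)\Bigl(5+4\sum_{k\ge1}\mathbf 1[ab\text{ is }(4k+1)\text{-violated}]\Bigr).$$

For each $k$, there are at most $2n/\lambda^k$ violated pairs. They contribute at most $\min\{1,2\kappa/\lambda^k\}\mathrm{OPT}$ to the cost of $\pi$. Summing the inequality against $\pi$ proves the claim. □

The second consequence covers all $p$-Wasserstein distances. Here $\mathrm{OT}_{d^p}=W_p^p$.

**Corollary 2.** *In the setting of Theorem 2, let $0<\delta<1$. A set of $\widetilde O(n(\kappa/(\varepsilon\delta))^{1/k})$ entries in expectation gives, with high probability,*

$$\mathrm{OT}_{d^p}(\mu,\nu)\le\mathrm{OT}_{(d')^p}(\mu,\nu)\le\bigl((4k+1)(1+\delta)\bigr)^p\,\mathrm{OT}_{d^p}(\mu,\nu)+\varepsilon$$

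*simultaneously for all $1\le p<\infty$, all $\mu\le\kappa\omega$, and all $\nu$.*

*Proof.* Put $\alpha=4k+1$ and $r_i=(1+\delta)^i\varepsilon/(2\alpha)$. Cover $[0,1]$ by $I=O(\delta^{-1}\log(2\alpha/\varepsilon))$ intervals $[0,r_0],(r_0,r_1],\dots$. Apply Lemma 3 with $\lambda=\lceil(6I\kappa/\varepsilon)^{1/k}\rceil$.

Split an optimal plan for $d^p$ according to these length intervals. Let $\mu_i$ and $\nu_i$ be the marginals of part $i$. For nonempty $S\subseteq A$, define

$$\Gamma(S)=\{b\in B:d_H(S,b)\le\alpha r_i\},\qquad f(x)=\min\{d_H(S,x),2\alpha r_i\}.$$

The function $f$ is $H$-feasible, and every pair of part $i$ from $S$ to $B\setminus\Gamma(S)$ is $\alpha$-violated. Hence

$$\mu_i(S)\le\nu_i(\Gamma(S))+\mu(U_k(f))\le\nu_i(\Gamma(S))+\frac{\varepsilon}{2I}.$$

By the max-flow min-cut theorem, all but $\varepsilon/(2I)$ of the mass of $\mu_i$ can be sent to $\nu_i$ along pairs with $d_H\le\alpha r_i$. For $i\ge1$, this costs at most $(\alpha(1+\delta))^p$ times the cost of part $i$. For $i=0$, it costs at most $(\varepsilon/2)^p\le\varepsilon/2$.

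The remaining mass totals at most $\varepsilon/2$. Since $d'\le1$, coupling it arbitrarily costs at most $\varepsilon/2$. This proves the upper bound, and $d\le d'$ gives the lower bound. □
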